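# Private Learning with Incomplete Public Data: Optimal Rates via the Lovász Number

Claude

*Autonomous unpublished manuscript*

## Abstract

We study public-data assisted differentially private (PA-DP) learning when no public record is complete. The public data consists of unlinked tables, each covering only some of the features. For constrained generalized linear models (GLMs), we determine the optimal dimension-independent rate under pure PA-DP for every collection of tables.

Join two groups of features when some table contains both, and let $\vartheta_s$ be the largest Lovász number of an induced subgraph on at most $s$ vertices. With $n$ private samples, the optimal excess risk is $\tilde\Theta\big(\sqrt{\vartheta_{n\epsilon}/(n\epsilon)}\big)$. The upper bound allows non-convex losses and uses $\tilde O(n\epsilon)$ rows per table, regardless of the number of features or tables. The lower bound holds with unlimited rows. Unless the graph is complete, it also holds when every row is labeled.

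In particular, tables for all pairs of groups give the same rate $(n\epsilon)^{-1/2}$ as complete feature vectors, while a random half of the pairs can give $(n\epsilon)^{-1/4}$. Our main tool is a characterization, up to constants, of how well a principal subspace can be found from such tables. Under approximate PA-DP, we obtain nearly tight rates for perfect graphs and characterize the families of table collections that permit learning.

## 1 Introduction

The value of public data for private learning depends on what the public records contain. Ullah, Menart, Bassily, Guzmán and Arora [UMB+24] studied two cases. When public records are complete, they showed that approximate PA-DP convex optimization essentially cannot beat the better of two baselines: using only the public records, or protecting all records. When public records lack the label, they obtained a large gain for GLMs. With $\tilde O(n\epsilon)$ public feature vectors, a constrained convex GLM can be learned at rate $\tilde O(1/\sqrt{n\epsilon})$ in any dimension. Without public data, the rate must grow with the dimension [BST14].

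The label is only one of the columns that may be missing. A private dataset may be sensitive precisely because it links attributes, such as a patient's images, notes and laboratory values. Public sources may cover each attribute, or a few at a time, on unrelated individuals. The algorithm of [UMB+24] projects onto the span of the public feature vectors, and here there are no such vectors. This leads to our question.

> *Which patterns of missing columns still allow dimension-independent private learning, and at what rate?*

Two natural guesses are that the rate depends on the number of tables needed to cover the features, or on the largest number of attributes no two of which appear together. Neither guess is correct. The rate is governed by the Lovász number, which lies between these two quantities.

### 1.1 Our Contributions

The features are divided into $k$ groups of arbitrary dimension, and each table covers some of the groups. Let $\Gamma$ be the graph joining groups that share a table, and set $\vartheta_s=\max_{|U|\le s}\vartheta(\Gamma[U])$.

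**The Optimal Rate for Every Collection of Tables.** Under pure PA-DP, the optimal dimension-independent excess risk for Lipschitz GLMs is

$$\tilde\Theta\left(\sqrt{\frac{\vartheta_{n\epsilon}}{n\epsilon}}\right).$$

The lower and upper bounds (Theorems 1 and 7) differ by a factor $O(\log^2(n\epsilon))$, with constants independent of the tables. The following are special cases, up to logarithmic factors.

| Public tables | Optimal rate |
|---|---|
| Every two groups share a table | $(n\epsilon)^{-1/2}$ |
| $t\le n\epsilon$ disjoint tables | $\sqrt t\,(n\epsilon)^{-1/2}$ |
| Among any three groups, two share a table (worst case) | $(n\epsilon)^{-1/3}$ |
| A random half of all pairs of $k\ge n\epsilon$ groups | $(n\epsilon)^{-1/4}$ |

Even for one table containing all features, this improves the rate $(n\epsilon)^{-1/3}$ that [UMB+24] gives for pure privacy or non-convex losses. We also show that labeling the public rows does not improve the rate unless $\Gamma$ is complete (Theorem 2), and that our number of rows per table is nearly optimal in general (Theorem 8).

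**Principal Subspaces from Incomplete Tables.** From $O(s\log s)$ rows per table, we find an $s$-dimensional subspace such that every direction orthogonal to it has second moment $O(\vartheta_s/s)$ (Theorem 6). Unlimited rows improve this by at most a constant factor. This result does not involve privacy, and it assumes only that the feature vectors are bounded.

**Approximate Privacy.** For convex losses, we obtain the rate $O\big((\vartheta(\Gamma)\log(1/\delta))^{1/4}/\sqrt{n\epsilon}\big)$. It is tight, up to the factor involving $\delta$, whenever $\Gamma$ is perfect. Under either privacy notion, a family of table collections permits learning at a uniform rate exactly when its independence numbers are bounded. For general graphs our bounds under approximate privacy do not match, and we leave that rate open.

### 1.2 Related Work

The closest work is [UMB+24], whose model we extend and whose strategy of projecting onto a public subspace we follow. Limits of complete public data were also proved in [LLHR24]. Learning with unlabeled public data goes back to [BNS13, ABM19]. Later work gives oracle-efficient algorithms [BBD+24] and uses public principal components [PHYS23]. All of these works assume complete public feature vectors. A different line of work makes some columns of the *private* records public [KMR+24, MGCB25], whereas we protect private records in full.

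Unconstrained convex GLMs admit dimension-independent rates under approximate privacy without public data [SSTT21, ABG+22]. Like [UMB+24], we require the output to lie in the constraint set.

Covariance estimation with randomly missing entries is studied in [Lou14]. When some pairs are never observed together, semidefinite programming has been used for sensitivity analysis [GST13] and compatibility testing [BB24]. In causal inference, Harshaw, Middleton and Sävje [HMS21] bound a quadratic form, in the semidefinite order, by one supported on observable pairs. Our starting point is a bound of this kind. To our knowledge, its connection to optimal subspaces and private learning rates is new, as is its local version in Lemma 5.

Our lower bounds use hyperplane rounding [GW95], fingerprinting [BUV14, DSS+15], and the device of spreading a sample over disjoint coordinates, as in [SSTT21, ABG+22]. Our selection procedure combines the exponential mechanism [MT07] with clipping [BD14] and chaining. Chaining has been used for private query release [BBNS19], and multilevel Gibbs sampling appears in [AA20].

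## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and $\mathbf 1$ for the all-ones vector. The letter $C$ denotes a universal constant that may change between occurrences. Throughout, $\epsilon\le1$ and $n\epsilon\ge2$.

**Generalized Linear Models.** An example $(x,y)\sim\mathcal D$ has $x\in\mathbb R^d$ with $\|x\|\le1$. We write $\Sigma=\mathbb E[xx^\top]$. The risk of $w$ is

$$L(w)=\mathbb E\,\phi_y(\langle w,x\rangle),$$

where each $\phi_y:\mathbb R\to\mathbb R$ is $1$-Lipschitz. The learner outputs $\hat w$ in a compact subset $\mathcal W$ of the unit ball, and its excess risk is $L(\hat w)-\min_{\mathcal W}L$. We may assume $\phi_y(0)=0$. Other norm bounds and Lipschitz constants follow by rescaling. The *linear loss* is $\phi_y(t)=-yt$ with $y\in\{\pm1\}$.

**Incomplete Public Data.** The $d$ features are partitioned into $k$ groups. A *schema* is a family $\mathcal T$ of subsets of $[k]$ whose union is $[k]$. For each $T\in\mathcal T$, the learner receives a table of $m$ rows. Each row is a fresh draw of $x$, restricted to the groups in $T$. The learner also receives $n$ complete labeled private examples. All draws are independent.

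**Definition (PA-DP [BNS13, UMB+24]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-PA-DP if, for every fixed value of the public data, all private datasets $S,S'$ differing in one example, and every event $E$,

$$\mathbb P[\mathcal A(S)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(S')\in E]+\delta.$$

The case $\delta=0$ is called pure, or $\epsilon$-PA-DP.

**The Lovász Number.** In the graph $\Gamma$ of a schema, distinct groups are adjacent when some table contains both. The Lovász number has two equivalent forms [Lov79, definition and Theorem 5]:

$$\vartheta(\Gamma)=\min\Big\{\max_g\langle c,v_g\rangle^{-2}:\ v_g\perp v_h\text{ for distinct non-adjacent }g,h\Big\},\tag{1}$$

$$\vartheta(\Gamma)=\max\Big\{\sum_g\langle c,u_g\rangle^2:\ u_g\perp u_h\text{ for adjacent }g,h\Big\}.\tag{2}$$

All vectors in (1) and (2) are unit vectors. For real $s\ge1$, define

$$\vartheta_s=\max_{1\le|U|\le s}\vartheta(\Gamma[U]).$$

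This is nondecreasing in $s$. If $\alpha(\Gamma)$ is the independence number and $s$ is an integer, then $\min\{s,\alpha(\Gamma)\}\le\vartheta_s\le\min\{s,\vartheta(\Gamma)\}$.

## 3 Limits of Private Learning with Incomplete Public Data

In this section $\mathcal W$ is the unit ball. The bounds hold for every $m$, and even if the learner knows the exact distribution of each table. Proofs are in Appendix B.

### 3.1 Lower Bounds for Generalized Linear Models

**Theorem 1.** *Fix any schema in which each group has at least $9n\epsilon$ features. For the linear loss, every $\epsilon$-PA-DP algorithm has worst-case expected excess risk*

$$\Omega\left(\sqrt{\frac{\vartheta_{n\epsilon}}{n\epsilon}}\right).$$

For the linear loss, labeled tables would reveal the solution. For general convex losses they do not.

**Theorem 2.** *Suppose that $\Gamma$ is not complete and that each group has at least $66n\epsilon$ features. There is a convex $1$-Lipschitz loss for which the bound of Theorem 1 holds even if every public row includes its label.*

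Thus one missing pair of groups changes the conclusion of [UMB+24] about labeled public data. In high dimension, neither the labeled tables nor the private data suffice for learning on their own. Together they do, by Theorem 7.

**Lower Bound for Approximate Privacy.** The same construction can be combined with fingerprinting.

**Theorem 3.** *Let $\delta\le1/(16n)$, let $1\le s\le(n\epsilon)^2$ be an integer, and suppose each group has at least $9n\epsilon\sqrt s$ features. For the linear loss, every $(\epsilon,\delta)$-PA-DP algorithm has worst-case expected excess risk*

$$\Omega\left(\sqrt{\frac{\vartheta_s}{\sqrt s\,n\epsilon}}\right).$$

**Beyond Linear Predictors.** The guarantee of [UMB+24] for all fat-shattering classes does not extend to incomplete tables. Suppose no table contains every group. Consider thresholds applied to $x_1+\dots+x_k\bmod1$, where $x_g\in[0,1)$ belongs to group $g$. This class has VC dimension one. Splitting a point of $[0,1)$ into $k$ random additive shares makes every table uniform, so the tables can be simulated. A PA-DP learner would therefore privately learn thresholds on $[0,1)$, which is impossible [ALMM19].

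### 3.2 Hiding a Signal from the Tables

All three theorems rest on a distribution in which many features correlate with the label, although every table sees independent signs.

**Lemma 4.** *Let $s\ge1$ be an integer and suppose each group has at least $s$ features. Put $\rho=\frac13\sqrt{\vartheta_s/s}$. There are $s$ features and a random pair $(\xi,y)\in\{\pm1\}^s\times\{\pm1\}$, with $\xi$ indexed by these features, such that:*

1. *$\mathbb E[y\xi_i]=\rho$ for every $i$;*
2. *the restriction of $\xi$ to any table is uniformly distributed.*

To construct $\xi$, we split the vectors in (2) among several features of each group and round them with a random hyperplane. Multiplying $\xi$ by an unknown sign vector then moves the optimal predictor without changing any table. The learner must recover these $s$ signs from private data alone.

## 4 Private Supervised Learning with Incomplete Public Data

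Our learners extract a subspace from the tables and then use the private data within that subspace. Proofs are in Appendix C.

### 4.1 Finding a Subspace from the Tables

Call a pair of features *observed* if some table contains both. This includes each pair $\{i,i\}$. Only the observed entries of $\Sigma$ can be estimated directly, so we look for an upper bound on $\Sigma$ that uses only those entries.

Rescale the optimal vectors in (1) so that $\langle c,v_g\rangle=1$, give each feature the vector of its group, and let $Y$ be the resulting Gram matrix. Then $Y$ vanishes on unobserved pairs, $Y\succeq\mathbf 1\mathbf 1^\top$, and $Y_{ii}\le\vartheta(\Gamma)$. The Schur product theorem gives

$$\Sigma\preceq Y\circ\Sigma,\qquad\operatorname{tr}(Y\circ\Sigma)\le\vartheta(\Gamma).$$

Hence every direction orthogonal to the top $s$ eigenvectors of $Y\circ\Sigma$ has second moment at most $\vartheta(\Gamma)/s$.

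This bound can be far from optimal, because $\vartheta(\Gamma)$ may be much larger than $\vartheta_s$. The next lemma gives a matrix that depends only on the Lovász numbers of small subgraphs.

**Lemma 5.** *Let $s\ge2$ be an integer and $\theta\ge\vartheta_s$. Let $p$ be a positive probability vector on $[d]$, and put $P=\operatorname{diag}(p)$. There are symmetric matrices $Y$ and $Y'\succeq0$ such that:*

1. *$Y$ vanishes on unobserved pairs, and $|Y_{ij}|\le\theta$ for all $i,j$;*
2. *$\mathbf 1\mathbf 1^\top-\frac{2\theta}sP^{-1}\preceq Y\preceq Y'+\frac{32\theta}sP^{-1}$;*
3. *$\sum_ip_iY'_{ii}\le32\theta$.*

Given $\theta$, these conditions form a semidefinite program in $(Y,Y')$.

> **Algorithm 1: Principal subspaces from incomplete tables**
>
> **Input:** Public tables, an integer $s\ge2$, and $\theta\ge\vartheta_s$. Put $m_0=\lfloor m/2\rfloor$.
>
> 1. Assign each observed unordered pair to one table containing it.
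> 2. Let $q_i$ be $1/d$ plus the average of $x_i^2$ over the first $m_0$ rows of the table assigned to $\{i,i\}$.
> 3. Take $Y$ from Lemma 5 with $p=q/\|q\|_1$. Write $Y=\sum_TY_T$, where $Y_T$ keeps the entries assigned to $T$.
> 4. For each of the next $m_0$ rows of each table $T$, set $\bar x_i=x_i\mathbb 1[x_i^2\le2sq_i]$ and $X=Y_T\circ\bar x\bar x^\top$. Missing entries of $\bar x$ may be set to zero.
> 5. Form $\hat M=\frac1{m_0}\sum(X+X^2/\theta)$, summing over all rows used in Step 4.
>
> **Output:** For each $r$, the projection $\Pi_r$ onto the top $r$ eigenvectors of $\hat M$, with $\Pi_r=I$ for $r\ge d$.

**Theorem 6.** *Let $0<\beta\le1/2$ and $m\ge Cs\log(s/\beta)$. With probability at least $1-\beta$, Algorithm 1 satisfies*

$$\|(I-\Pi_r)\Sigma(I-\Pi_r)\|\le\frac{C\theta}{r+1}\qquad\text{for all }0\le r\le s.\tag{3}$$

*Conversely, suppose each group has at least $2s$ features. For any $m$ and any rule that computes an orthogonal projection $\Pi$ of rank at most $s$ from the tables, some distribution has*

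$$\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|\ge\frac{\vartheta_s}{36s}.$$

**Proof Idea.** For Lemma 5, we sample $s$ features from $p$, solve (1) on the subgraph they induce, and average the resulting Gram entries. The average need not be positive semidefinite, but it fails by only a diagonal term of order $\theta/s$. A Grothendieck-type inequality shows that it has few large eigenvalues. In Algorithm 1, truncation ensures that $p$ dominates the second moments of the features, even when there are far more features than rows. The term $X^2/\theta$ adds directions in which the estimate is noisy, so that sampling error cannot conceal them.

### 4.2 Pure PA-DP Learning of Generalized Linear Models

Selecting from a single net of the subspace would ignore the decay in (3). We instead select the predictor in dyadic blocks of eigenvectors. Later blocks have more candidates, but they contribute less variance and can be clipped more tightly.

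> **Algorithm 2: Pure PA-DP learning with incomplete public data**
>
> **Input:** Public tables, $n$ private examples, and $\epsilon$.
>
> 1. Put $s=\lfloor n\epsilon\rfloor$, $\theta=\vartheta_s$, $J=\lfloor\log_2s\rfloor$, $\Lambda=\log(3s)$, and $b_j=2^{-j}\sqrt{\theta s}/\Lambda$. Run Algorithm 1.
> 2. Let $E_0$ be the range of $\Pi_1$, and let $E_j$ be the range of $\Pi_{2^j}-\Pi_{2^{j-1}}$ for $1\le j\le J$. Choose a $(1/s)$-net $\mathcal N_j$ in the unit ball of $E_j$ with $\log|\mathcal N_j|\le2^j\Lambda$.
> 3. For $w\in\mathcal W$, let $z_j(w)\in\mathcal N_j$ be closest to the projection of $w$ onto $E_j$. Let $\mathcal Z$ be the set of sequences $z(w)=(z_0(w),\dots,z_J(w))$.
> 4. For $z\in\mathcal Z$, define
> $$h_j(z;x,y)=\phi_y\Big(\Big\langle\sum_{l\le j}z_l,x\Big\rangle\Big)-\phi_y\Big(\Big\langle\sum_{l<j}z_l,x\Big\rangle\Big).$$
> Clip each value of $h_j$ to $[-b_j,b_j]$, and let $\hat F_j(z)$ be the average of the clipped values over the private examples.
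> 5. For $j=0,\dots,J$, consider those $v$ for which $(\hat z_0,\dots,\hat z_{j-1},v)$ is a prefix of a sequence in $\mathcal Z$. Let $\psi_j(v)$ be the minimum of $\sum_{l\ge j}\hat F_l(z)$ over sequences with that prefix. Sample $\hat z_j=v$ with probability proportional to
> $$\exp\left(-\frac{n\epsilon\,\psi_j(v)}{8(J+1)b_j}\right).$$
>
> **Output:** A fixed representative $\hat w\in\mathcal W$ with $z(\hat w)=\hat z$.

**Theorem 7.** *Algorithm 2 is $\epsilon$-PA-DP. If $m\ge Cn\epsilon\log(n\epsilon)$, then for every schema, every compact $\mathcal W$ in the unit ball, and every $1$-Lipschitz loss,*

$$\mathbb E\,L(\hat w)-\min_{\mathcal W}L=O\left(\log^2(n\epsilon)\sqrt{\frac{\vartheta_{n\epsilon}}{n\epsilon}}\right).$$

Together with Theorem 1, this determines the optimal rate up to logarithmic factors. The non-private term $1/\sqrt n$ is absorbed because $\epsilon\le1$. The rate depends on the schema only through $\Gamma$, so replacing a wide table by tables for all of its pairs does not change it. Algorithm 2 is not computationally efficient.

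**Lower Bound on the Number of Rows.** One might hope that fewer rows suffice when $\vartheta(\Gamma)$ is large, since the target accuracy is then coarser. In general they do not.

**Theorem 8.** *Let $\theta\ge1$ and $K\ge2$ be integers with $K\theta^2\le n\epsilon$. There is a schema with $\vartheta(\Gamma)=\theta$ for which the following holds. If $m\le n\epsilon/K^2$, every $\epsilon$-PA-DP algorithm has worst-case expected excess risk $\Omega\big(\sqrt{K\theta/(n\epsilon)}\big)$ for the linear loss on the unit ball.*

### 4.3 Approximate PA-DP Learning of Convex Generalized Linear Models

For convex problems, Algorithm 1 can be followed by a standard private optimizer.

**Theorem 9.** *Suppose $\mathcal W$ and the losses are convex, and let $0<\delta\le1/n^2$. For every integer $s\ge2$ and $m\ge Cs\log s$, there is an $(\epsilon,\delta)$-PA-DP algorithm with expected excess risk*

$$O\left(\sqrt{\frac{\vartheta_s}s}+\frac{\sqrt{s\log(1/\delta)}}{n\epsilon}\right).$$

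*In particular, $\tilde O\big(n\epsilon\sqrt{\vartheta(\Gamma)}\big)$ rows per table suffice for the rate $O\big((\vartheta(\Gamma)\log(1/\delta))^{1/4}/\sqrt{n\epsilon}\big)$.*

### 4.4 Applications

Here the *optimal rate* is the minimax expected excess risk with sufficiently many public rows, in the worst case over group dimensions. For approximate privacy we consider convex problems and $0<\delta\le\min\{n^{-2},1/(16n)\}$.

#### 4.4.1 Application: Perfect Schemas

**Corollary 10.** *Suppose $\Gamma$ is perfect, with independence number $\alpha$. The optimal rate is $\tilde\Theta\big(\min\{1,\sqrt{\alpha/(n\epsilon)}\}\big)$ under pure PA-DP. Under approximate PA-DP it is $\min\{1,\alpha^{1/4}/\sqrt{n\epsilon}\}$, up to a factor $O(\log^{1/4}(1/\delta))$.*

For disjoint tables, $\alpha$ is the number of tables. If the tables are all windows of $b$ consecutive groups, as in a rotating panel survey, then $\alpha=\lceil k/b\rceil$.

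#### 4.4.2 Application: Learnable Families of Schemas

**Corollary 11.** *Every schema with independence number $\alpha$ has optimal pure rate $\tilde O\big((n\epsilon)^{-1/(\alpha+1)}\big)$. For $\alpha=2$, the exponent $1/3$ is tight in the worst case. Under either privacy notion, the optimal rate tends to zero uniformly over a family of schemas if and only if their independence numbers are bounded.*

#### 4.4.3 Application: Random Schemas

**Corollary 12.** *Let the schema contain every singleton, and each pair of groups independently with probability $1/2$. With probability $1-O(1/k)$, the optimal pure rate is $(n\epsilon)^{-1/4}$, up to factors polylogarithmic in $k$, simultaneously for all $2\le n\epsilon\le k$.*

For this schema, the independence number is $O(\log k)$ with high probability, while covering $s$ groups takes at least $s/2$ tables. Neither quantity predicts the exponent $1/4$.

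The independence number does not determine the approximate rate either. There are graphs with $\alpha(\Gamma)=k^{o(1)}$ and $\vartheta(\Gamma)=k^{1-o(1)}$ [Fei97]. For these, Theorem 3 gives the lower bound $k^{1/4-o(1)}/\sqrt{n\epsilon}$ whenever $n\epsilon\ge\sqrt k$.

## References

- **[AA20]** A. Asadi, E. Abbe. Chaining meets chain rule: Multilevel entropic regularization and training of neural networks. *JMLR*, 2020.
- **[ABG+22]** R. Arora, R. Bassily, C. Guzmán, M. Menart, E. Ullah. Differentially private generalized linear models revisited. *NeurIPS*, 2022.
- **[ABM19]** N. Alon, R. Bassily, S. Moran. Limits of private learning with access to public data. *NeurIPS*, 2019.
- **[AK98]** N. Alon, N. Kahale. Approximating the independence number via the $\vartheta$-function. *Math. Programming*, 1998.
- **[ALMM19]** N. Alon, R. Livni, M. Malliaris, S. Moran. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.
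- **[Alo94]** N. Alon. Explicit Ramsey graphs and orthonormal labelings. *Electron. J. Combin.*, 1994.
- **[BB24]** A. Bordino, T. Berrett. Tests of missing completely at random based on sample covariance matrices. arXiv:2401.05256.
- **[BBD+24]** A. Block, M. Bun, R. Desai, A. Shetty, S. Wu. Oracle-efficient differentially private learning with public data. arXiv:2402.09483.
- **[BBNS19]** J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. *SODA*, 2019.
- **[BD14]** R. Barber, J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
- **[BFTT19]** R. Bassily, V. Feldman, K. Talwar, A. Thakurta. Private stochastic convex optimization with optimal rates. *NeurIPS*, 2019.
- **[BLM13]** S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- **[BNS13]** A. Beimel, K. Nissim, U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. *RANDOM*, 2013.
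- **[BST14]** R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- **[BUV14]** M. Bun, J. Ullman, S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- **[DSS+15]** C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- **[Fei97]** U. Feige. Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function. *Combinatorica*, 1997.
- **[FS17]** V. Feldman, T. Steinke. Generalization for adaptively-chosen estimators via stable median. *COLT*, 2017.
- **[GST13]** M. G'Sell, S. Shen-Orr, R. Tibshirani. Sensitivity analysis for inference with partially identifiable covariance matrices. arXiv:1308.2329.
- **[GW95]** M. Goemans, D. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *JACM*, 1995.
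- **[HMS21]** C. Harshaw, J. Middleton, F. Sävje. Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
- **[KMR+24]** W. Krichene, N. Mayoraz, S. Rendle, S. Song, A. Thakurta, L. Zhang. Private learning with public features. *AISTATS*, 2024.
- **[LLHR24]** A. Lowy, Z. Li, T. Huang, M. Razaviyayn. Optimal differentially private model training with public data. *ICML*, 2024.
- **[Lou14]** K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.
- **[Lov79]** L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inform. Theory*, 1979.
- **[MGCB25]** S. Maddock, S. Gade, G. Cormode, W. Bullock. Leveraging vertical public-private split for improved synthetic data generation. arXiv:2504.10987.
- **[MT07]** F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.
- **[PHYS23]** F. Pinto, Y. Hu, F. Yang, A. Sanyal. PILLAR: How to make semi-private learning more effective. arXiv:2306.03962.
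- **[SSTT21]** S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. *AISTATS*, 2021.
- **[Tro15]** J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- **[UMB+24]** E. Ullah, M. Menart, R. Bassily, C. Guzmán, R. Arora. Public-data assisted private stochastic optimization: Power and limitations. arXiv:2403.03856.
- **[Ver18]** R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## A Additional Preliminaries

Besides Chernoff bounds, symmetrization, contraction and the Efron–Stein inequality [BLM13], we use the following results.

**Fact A.1** ([Tro15, Theorem 7.7.1]). Let $S_t$ be independent centered symmetric matrices with $\|S_t\|\le b$ and $\sum_t\mathbb ES_t^2\preceq W$. Suppose $\|W\|\le v$ and $\operatorname{tr}W\le rv$. For $u\ge\sqrt v+b/3$,

$$\mathbb P\Big[\Big\|\sum_tS_t\Big\|\ge u\Big]\le8(r+1)\exp\Big(-\frac{u^2/2}{v+bu/3}\Big).$$

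To obtain this form, append a diagonal entry $v$ to $W$, pad the summands with zeros, and apply the cited theorem with both signs.

**Fact A.2** ([MT07]). Let $\psi$ be a score of sensitivity $\Delta$ on $K$ candidates. Sampling with probability proportional to $e^{-\gamma\psi}$ is $2\gamma\Delta$-DP. The expected score is at most $\min\psi+(\log K)/\gamma$, since the entropy of the sample is at most $\log K$.

**Fact A.3** (Bernstein's maximal inequality [BLM13, Chapter 2]). Consider $K$ functions bounded in absolute value by $b$, each with variance at most $v$. On $n$ i.i.d. samples, the expected largest absolute difference between empirical and true means is at most $C\big(\sqrt{v\log(2K)/n}+b\log(2K)/n\big)$.

**Fact A.4** ([FS17, Lemma A.1]). If $A,A'\in[-\Delta,\Delta]$ are $(\epsilon,\delta)$-indistinguishable, then $|\mathbb EA-\mathbb EA'|\le(e^\epsilon-1)\mathbb E|A'|+2\delta\Delta$.

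**Fact A.5** ([BFTT19]). Let $\epsilon\le1$ and $0<\delta\le1/n^2$. For convex $1$-Lipschitz losses on a compact convex subset of the unit ball of $\mathbb R^s$, some $(\epsilon,\delta)$-DP algorithm has expected excess risk $O\big(1/\sqrt n+\sqrt{s\log(1/\delta)}/(n\epsilon)\big)$.

**Fact A.6.** Let $H$ be a graph on $u$ vertices.

1. $\vartheta(H)\ge\alpha(H)$, with equality if $H$ is perfect. Also, $\vartheta(H)\vartheta(\bar H)\ge u$ [Lov79].
2. If a symmetric matrix $A$ equals $1$ on the diagonal and on non-edges, then $\vartheta(H)\le\lambda_{\max}(A)$ [Lov79, Theorem 3].
3. $\vartheta(H)\le Cu^{1-2/(\alpha(H)+1)}$ [AK98].
4. The maximum of $\vartheta(H)$ subject to $\alpha(H)\le2$ is $\Theta(u^{1/3})$ [Alo94].

## B Missing Proofs from Section 3

### B.1 Proof of Lemma 4

Choose $U$ with $|U|\le s$ attaining $\vartheta_s$, and optimal vectors $c,u_g$ in (2) for $\Gamma[U]$. Change signs so that $\langle c,u_g\rangle\ge0$. Put $a_g=\langle c,u_g\rangle^2$ and $\gamma=\vartheta_s/(2s)$. Since

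$$\sum_{g\in U}\lfloor a_g/\gamma\rfloor\ge2s-|U|\ge s,$$

there are integers $0\le N_g\le a_g/\gamma$ with sum $s$. Select $N_g$ features from group $g$.

Fix a unit vector $e\in\mathbb R^s$. For each $g$ with $N_g\ge1$, choose orthonormal vectors $e_{g,1},\dots,e_{g,N_g}$ whose normalized sum is $e$. Assign the vector $u_g\otimes e_{g,l}$ to the $l$-th selected feature of group $g$. Its inner product with $c\otimes e$ is $\sqrt{a_g/N_g}\ge\sqrt\gamma$.

The vectors assigned to any one table are orthonormal. Within a group this follows from the second tensor factor. Between two groups of the table it follows from the first.

Draw a standard Gaussian vector. Let $\xi_i$ be the sign of its inner product with the vector assigned to feature $i$, and let $y$ be the sign of its inner product with $c\otimes e$. The signs in each table are independent and uniform. By the arcsine formula,

$$\mathbb E[y\xi_i]\ge\tfrac2\pi\arcsin\sqrt\gamma\ge\tfrac2\pi\sqrt\gamma\ge\rho.$$

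Multiply each $\xi_i$ by an independent biased sign to make its correlation with $y$ exactly $\rho$. This preserves uniformity on each table. ∎

### B.2 Proof of Theorem 1

We identify a sign vector on $s$ chosen features with its extension by zeros.

**Lemma B.1.** *Let $\sigma$ be uniform on $\{\pm1\}^s$, and draw the data from a distribution $\mathcal D_\sigma$. Suppose the law $P_\sigma$ of all the public data satisfies $\mathrm{KL}(P_\sigma\|Q)\le\kappa$ for a fixed $Q$ and every $\sigma$. Then any $\epsilon$-PA-DP algorithm with output in the unit ball satisfies*

$$|\mathbb E\langle\hat w,\sigma\rangle|\le\sqrt{2(n\epsilon+\kappa)}.$$

*Proof.* Let $R_\sigma$ be the joint law of the public data and the output, given $\sigma$. Let $R$ be their law when the public data is drawn from $Q$ and the private dataset is fixed. Given the public data, group privacy bounds the likelihood ratio of the outputs by $e^{n\epsilon}$. The chain rule gives $\mathrm{KL}(R_\sigma\|R)\le\kappa+n\epsilon$.

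For fixed $w$ in the unit ball, $\mathbb E_\sigma e^{\lambda\langle w,\sigma\rangle}\le e^{\lambda^2/2}$. The variational formula for KL divergence therefore gives

$$\lambda\,\mathbb E\langle\hat w,\sigma\rangle\le\kappa+n\epsilon+\lambda^2/2$$

for every real $\lambda$. Take $\lambda=\mathbb E\langle\hat w,\sigma\rangle$. ∎

To prove the theorem, apply Lemma 4 with $s=\lceil8n\epsilon\rceil$. Let $\mathcal D_\sigma$ be the law of $(\sigma\circ\xi/\sqrt s,\,y)$. The table distributions do not depend on $\sigma$, so Lemma B.1 applies with $\kappa=0$ and gives $\mathbb E\langle\hat w,\sigma\rangle\le\sqrt s/2$.

The risk is $L(w)=-\rho\langle w,\sigma\rangle/\sqrt s$, and its minimum is $-\rho$. The expected excess risk, averaged over $\sigma$, is thus at least

$$\frac\rho2\ge\frac1{18}\sqrt{\frac{\vartheta_{n\epsilon}}{n\epsilon}}.\qquad∎$$

### B.3 Proof of Theorem 2

Put $s=\lceil32n\epsilon\rceil$. We will construct random vectors $x^\sigma$ in the unit ball whose table distributions do not depend on $\sigma\in\{\pm1\}^s$. We will also find vectors $a,w_\sigma$ in the unit ball and $\eta=\Omega(\sqrt{\vartheta_s/s})$ such that

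$$\mathbb E|\langle w,x^\sigma\rangle|\ge\langle w,a\rangle+\eta\langle w,\sigma\rangle/\sqrt s\quad\text{for all }w,\tag{4}$$

$$\mathbb E|\langle w_\sigma,x^\sigma\rangle|\le\langle w_\sigma,a\rangle-\eta/2.\tag{5}$$

These suffice. Let $\mathcal D_\sigma$ produce $(x^\sigma,0)$ or $(a,1)$ with equal probability, and take $\phi_0(t)=|t|$ and $\phi_1(t)=-t$. The labeled tables are independent of $\sigma$, and

$$L(w)=\tfrac12\big(\mathbb E|\langle w,x^\sigma\rangle|-\langle w,a\rangle\big).$$

Lemma B.1 gives $|\mathbb E\langle\hat w,\sigma\rangle|\le\sqrt s/4$, so (4) gives $\mathbb EL(\hat w)\ge-\eta/8$. By (5), $\min L\le-\eta/4$. The expected excess risk is at least $\eta/8$.

**Case $\vartheta_s\ge900$.** Take $(\xi,y)$ from Lemma 4, where $y$ now serves only as an auxiliary variable. Give each selected feature a partner in the same group. Draw independent uniform signs $\zeta_i$, and let $(\xi_i^A,\xi_i^B)$ be $(\xi_i,\zeta_i)$ in an independent uniformly random order. Set

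$$x^\sigma=\frac{(\xi^A,\sigma\circ\xi^B)}{\sqrt{2s}},\qquad\eta=\frac\rho{2\sqrt2},\qquad a=\frac{\eta\,(\mathbf 1,0)}{\sqrt s},\qquad w_\sigma=\frac{(\mathbf 1,-\sigma)}{\sqrt{2s}},$$

and regard $\sigma$ as supported on the second block. Every table sees uniform signs on the selected features and their partners.

Inequality (4) follows from $\mathbb E|\langle w,x^\sigma\rangle|\ge\mathbb E[y\langle w,x^\sigma\rangle]$ and $\mathbb E[y\xi_i^A]=\mathbb E[y\xi_i^B]=\rho/2$. The random orders make the variables $\xi_i^A-\xi_i^B$ orthogonal, and each has second moment $2$. Hence

$$\mathbb E|\langle w_\sigma,x^\sigma\rangle|\le\frac1{\sqrt{2s}}=\frac{6\eta}{\sqrt{\vartheta_s}}\le\frac\eta5.$$

Since $\langle w_\sigma,a\rangle=\eta/\sqrt2$, this proves (5).

**Case $\vartheta_s<900$.** Choose two non-adjacent groups. Take a coordinate vector $e_0$ in the first and coordinate vectors $e_1,\dots,e_s$ in the second, on which $\sigma$ is supported. For an independent uniform sign $\zeta$ and uniform index $i\in[s]$, set

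$$x^\sigma=\frac{\zeta(e_0+\sigma_ie_i)}{\sqrt2},\qquad\eta=\frac1{\sqrt{2s}},\qquad a=\frac{e_0}{\sqrt2},\qquad w_\sigma=\frac{e_0-\sigma}{\sqrt{2s}}.$$

No table contains both groups, so the tables are independent of $\sigma$. Inequality (4) follows from $|\langle w,x^\sigma\rangle|\ge\zeta\langle w,x^\sigma\rangle$. Finally, $\langle w_\sigma,x^\sigma\rangle=0$ and $\langle w_\sigma,a\rangle=\eta/\sqrt2$, which gives (5). ∎

### B.4 Proof of Theorem 3

Put $N=\lceil8n\epsilon/\sqrt s\rceil\le9n\epsilon/\sqrt s$. Make $N$ disjoint copies of the features in Lemma 4, keeping each feature's group. Draw $\mu=(\mu_1,\dots,\mu_N)$ uniformly from $[-1,1]^{Ns}$.

To generate an example, draw a uniform $\ell\in[N]$, a vector $z\in\{\pm1\}^s$ of independent signs with mean $\mu_\ell$, and an independent pair $(\xi,y)$. Let $x$ equal $z\circ\xi/\sqrt s$ on copy $\ell$ and zero elsewhere. The tables are independent of $\mu$, so we treat them as internal randomness of the algorithm. The excess risk is

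$$\frac\rho{N\sqrt s}\big(\|\mu\|-\langle\hat w,\mu\rangle\big).\tag{6}$$

Let $(\ell_t,z_t)$ belong to the $t$-th private example, and define $A_t=\langle\hat w_{\ell_t},z_t-\mu_{\ell_t}\rangle$. For a fixed coordinate $(j,i)$, put $f(u)=\mathbb E[\hat w_{j,i}\mid\mu_{j,i}=u]$. Differentiating the likelihood of the signs gives

$$(1-u^2)f'(u)=\mathbb E\Big[\hat w_{j,i}\sum_{t:\ell_t=j}(z_{t,i}-u)\ \Big|\ \mu_{j,i}=u\Big].$$

Integrating by parts over $[-1,1]$ and summing over coordinates yields

$$\sum_t\mathbb EA_t=2\,\mathbb E\langle\hat w,\mu\rangle.$$

Let $\hat w'$ be the output when example $t$ is resampled, and put $A'_t=\langle\hat w'_{\ell_t},z_t-\mu_{\ell_t}\rangle$. Given $\mu$, the output $\hat w'$ is independent of $(\ell_t,z_t)$. Thus $\mathbb EA'_t=0$ and $\mathbb E(A'_t)^2\le\mathbb E\|\hat w'_{\ell_t}\|^2\le1/N$.

Both $A_t$ and $A'_t$ are bounded by $2\sqrt s$. Applying Fact A.4 conditionally on $\mu$ and all variables generating the two datasets gives $\mathbb EA_t\le2\epsilon/\sqrt N+4\delta\sqrt s$. Therefore

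$$\mathbb E\langle\hat w,\mu\rangle\le\frac{n\epsilon}{\sqrt N}+2n\delta\sqrt s\le\frac{\sqrt{Ns}}4.$$

Also $\mathbb E\|\mu\|\ge\mathbb E\|\mu\|_1/\sqrt{Ns}=\sqrt{Ns}/2$. The expectation of (6) is therefore at least $\rho/(4\sqrt N)$, which proves the theorem. ∎

## C Missing Proofs from Section 4

### C.1 Proof of Lemma 5

For each set $U$ of at most $s$ groups, (1) provides a unit vector $c^U$ and rescaled vectors $v_g^U$, for $g\in U$, with

$$\langle c^U,v_g^U\rangle=1,\qquad\|v_g^U\|^2\le\theta.$$

Vectors of distinct non-adjacent groups are orthogonal. Fix one such choice for every $U$.

Draw features $i_1,\dots,i_s$ independently from $p$. Let $U$ be the set of their groups, and let $v_a$ be the vector $v_g^U$ of the group containing $i_a$. Define

$$Y_{ij}=\mathbb E\big[\langle v_1,v_2\rangle\mid i_1=i,\ i_2=j\big].$$

This matrix is symmetric and satisfies part 1. For any $f:[d]\to\mathbb R^r$, exchangeability gives

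$$\mathbb E\Big\|\sum_av_af(i_a)^\top\Big\|_F^2=s(s-1)\sum_{i,j}p_ip_jY_{ij}\langle f(i),f(j)\rangle+s\,\mathbb E\big[\|v_1\|^2\|f(i_1)\|^2\big].\tag{7}$$

**Lower bound on $Y$.** Take $r=1$. Projecting onto $c^U$ shows that the left side of (7) is at least

$$\mathbb E\Big(\sum_af(i_a)\Big)^2\ge s(s-1)\Big(\sum_ip_if(i)\Big)^2.$$

The last term of (7) is at most $s\theta\sum_ip_if(i)^2$. Writing $z=Pf$, which is an arbitrary vector, we obtain

$$z^\top Yz\ge(\mathbf 1^\top z)^2-\frac\theta{s-1}z^\top P^{-1}z.$$

This proves the left inequality in part 2.

**Upper bound on $Y$.** Put $B=P^{1/2}YP^{1/2}$. Let $R$ be a $d\times r$ matrix with orthonormal columns, where $r\le s$. Let $f(i)$ be its $i$-th row divided by $\sqrt{p_i}$. Then $\mathbb E[f(i_1)f(i_1)^\top]=I_r$, and the double sum in (7) equals $\operatorname{tr}(R^\top BR)$. Define

$$Z=\sup_{\|h\|\le1}\sum_a|\langle h,f(i_a)\rangle|.$$

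For a matrix $H$ with $\|H\|_F=1$ and a standard Gaussian vector $\omega$,

$$\sum_av_a^\top Hf(i_a)\le\sqrt\theta\sum_a\|Hf(i_a)\|=\sqrt{\frac{\pi\theta}2}\,\mathbb E_\omega\sum_a|\langle H^\top\omega,f(i_a)\rangle|\le\sqrt{\frac{\pi\theta}2}\,Z,$$

because $\mathbb E\|H^\top\omega\|\le1$. This is the usual proof of the little Grothendieck inequality. Taking the supremum over $H$ bounds the left side of (7) by $(\pi\theta/2)\,\mathbb EZ^2$.

Symmetrization and contraction, with independent uniform signs $\zeta_a$, give

$$\mathbb EZ\le s+2\,\mathbb E\Big\|\sum_a\zeta_af(i_a)\Big\|\le s+2\sqrt{sr}\le3s.$$

Deleting the $a$-th summand changes $Z$ by at most $\|f(i_a)\|$. The Efron–Stein inequality therefore gives $\operatorname{Var}Z\le sr\le s^2$, so $\mathbb EZ^2\le10s^2$. By (7),

$$\operatorname{tr}(R^\top BR)\le\frac{5\pi\theta s^2}{s(s-1)}\le32\theta.$$

Let $B'$ be the part of the spectral decomposition of $B$ consisting of its $s$ largest positive eigenvalues, or all of them if there are fewer. The last display gives $\operatorname{tr}B'\le32\theta$. Every remaining eigenvalue is then at most $32\theta/s$, so $B\preceq B'+(32\theta/s)I$. Taking $Y'=P^{-1/2}B'P^{-1/2}$ proves parts 2 and 3. ∎

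### C.2 Proof of Theorem 6

Put $\tau=\theta/s$, and note that $\tau\ge1/s$.

**Step 1: The weights.** Let $t_i\ge0$ be the smallest number with $\mathbb P[x_i^2>t_i]\le1/s$. Then $\mathbb P[x_i^2\ge t_i]\ge1/s$, so

$$\nu_i:=\mathbb E\min\{x_i^2,t_i\}\ge t_i/s.$$

Call feature $i$ *good* if $q_i\ge\nu_i/2$, and *bad* otherwise. If $t_i=0$, it is always good. Otherwise, a Chernoff bound shows that it is bad with probability at most $e^{-m_0\nu_i/(8t_i)}\le e^{-m_0/(8s)}$. Since $\operatorname{tr}\Sigma\le1$, Markov's inequality gives, with probability at least $1-\beta/3$,

$$\sum_{i\text{ bad}}\Sigma_{ii}\le s^{-2}.\tag{8}$$

The quantity $\|q\|_1-1$ is a sum of independent contributions, one per row. Each lies in $[0,1/m_0]$, and their total mean is at most $1$. Thus $\|q\|_1\le3$ except with probability $e^{-m_0/3}\le\beta/3$. From now on, fix the first $m_0$ rows of each table so that both events hold.

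For a good feature, the truncation threshold satisfies $2sq_i\ge t_i$. Hence

$$\mathbb P[\bar x_i\ne x_i]\le1/s,\qquad\mathbb E\bar x_i^2\le\nu_i+2sq_i\,\mathbb P[x_i^2>t_i]\le4q_i\le12p_i.\tag{9}$$

**Step 2: The population matrix.** For a complete draw $x$, let $\tilde x$ agree with $\bar x$ on good features and vanish on bad features. Put

$$\tilde\Sigma=\mathbb E[\tilde x\tilde x^\top],\qquad M=Y\circ\mathbb E[\bar x\bar x^\top].$$

Write $x=\tilde x+x^{\rm bad}+x^{\rm cut}$. Here $x^{\rm bad}$ contains the bad features, and $x^{\rm cut}$ contains the good features removed by truncation. By (8), $\mathbb E\|x^{\rm bad}\|^2\le s^{-2}$. For a unit vector $u$, Cauchy–Schwarz and (9) give

$$\mathbb E\langle u,x^{\rm cut}\rangle^2\le\sum_{i\text{ good}}u_i^2\,\mathbb P[\bar x_i\ne x_i]\le1/s.$$

It follows that

$$\Sigma\preceq3\tilde\Sigma+6\tau I.\tag{10}$$

The entrywise bound on $Y$ gives

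$$\|M-Y\circ\tilde\Sigma\|\le\theta\,\mathbb E\|\bar x\bar x^\top-\tilde x\tilde x^\top\|_F\le2\theta\,\mathbb E\|x^{\rm bad}\|\le2\tau.$$

Now take the entrywise product of part 2 of Lemma 5 with $\tilde\Sigma$. This preserves the semidefinite order, and (9) gives $P^{-1}\circ\tilde\Sigma\preceq12I$. With $A=Y'\circ\tilde\Sigma\succeq0$, we obtain

$$\tilde\Sigma-C\tau I\preceq M\preceq A+C\tau I,\qquad\operatorname{tr}A\le12\sum_ip_iY'_{ii}\le C\theta.\tag{11}$$

**Step 3: Sampling error.** Let $X_T$ be the matrix formed from one row of table $T$. Then $\sum_T\mathbb EX_T=M$ and $\|X_T\|\le\|X_T\|_F\le\theta$. Define

$$V=\frac1\theta\sum_T\mathbb EX_T^2,\qquad H=V+\tau I,$$

so that $\mathbb E\hat M=M+V$. The matrices $Y_T$ have disjoint supports, and therefore

$$\operatorname{tr}V=\frac1\theta\,\mathbb E\sum_{i,j}Y_{ij}^2\bar x_i^2\bar x_j^2\le\theta.$$

For each row, set $S=m_0^{-1}H^{-1/2}(X+X^2/\theta)H^{-1/2}$. These matrices are independent and satisfy $\|S-\mathbb ES\|\le4s/m_0$. Using $H^{-1}\preceq I/\tau$ and $(X+X^2/\theta)^2\preceq4X^2$, we get

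$$\sum\mathbb E(S-\mathbb ES)^2\preceq\sum\mathbb ES^2\preceq\frac{4s}{m_0}H^{-1/2}VH^{-1/2}.$$

The matrix $H^{-1/2}VH^{-1/2}$ has norm at most $1$ and trace at most $\operatorname{tr}V/\tau\le s$. Apply Fact A.1 with $b=v=4s/m_0$, $r=s$ and $u=1$. Except with probability $8(s+1)e^{-3m_0/(32s)}\le\beta/3$, we have $-H\preceq\hat M-M-V\preceq H$. Equivalently,

$$M-\tau I\preceq\hat M\preceq M+2V+\tau I.\tag{12}$$

**Step 4: Conclusion.** Combining (10), (11) and (12) gives

$$\Sigma\preceq3\hat M+C\tau I,\qquad\hat M\preceq A+2V+C\tau I.$$

The matrix $A+2V$ is positive semidefinite with trace at most $C\theta$. Thus $\lambda_{r+1}(\hat M)\le C\theta/(r+1)$ whenever $r\le s$ and $r<d$. Evaluating the first inequality on the range of $I-\Pi_r$ proves (3).

**The converse.** Apply Lemma 4 with $2s$ features, and let $x=\sigma\circ\xi/\sqrt{2s}$ for a uniform sign vector $\sigma$. Then $\Pi$ is independent of $\sigma$. Given $\sigma$, put $\mu=\mathbb E[yx]=\rho\sigma/\sqrt{2s}$. Cauchy–Schwarz gives $\Sigma\succeq\mu\mu^\top$, and $\mathbb E\|\Pi\sigma\|^2\le s$. Therefore

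$$\mathbb E\|(I-\Pi)\Sigma(I-\Pi)\|\ge\mathbb E\|(I-\Pi)\mu\|^2\ge\frac{\rho^2}2=\frac{\vartheta_{2s}}{36s}\ge\frac{\vartheta_s}{36s}.\qquad∎$$

### C.3 Proof of Theorem 7

**Privacy.** The set $\mathcal Z$ depends only on public data. Given the previous selections, $\psi_j$ has sensitivity at most $\sum_{l\ge j}2b_l/n\le4b_j/n$. By Fact A.2, each selection is $\epsilon/(J+1)$-DP. Composition proves the claim.

**Utility.** Apply Theorem 6 with $\beta=1/s$. Excess risk is at most $2$, so the failure event contributes at most $2/s$. Fix public data for which (3) holds. Put $\eta=\sqrt{\theta/s}$, and note that $J+1\le2\Lambda$. Let $F_j=\mathbb E\hat F_j$, $F=\sum_jF_j$ and $\hat F=\sum_j\hat F_j$.

*Approximation and clipping.* Lipschitzness and (3) give

$$\mathbb E\,h_j(z;x,y)^2\le\mathbb E\langle z_j,x\rangle^2\le C\theta2^{-j}.\tag{13}$$

Clipping therefore changes the mean of $h_j$ by at most $C\theta2^{-j}/b_j=C\Lambda\eta$. The unclipped means sum to $L(\sum_jz_j)$. For $w\in\mathcal W$, the net property and (3) also give

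$$\Big|L\Big(\sum_jz_j(w)\Big)-L(w)\Big|\le\frac{J+1}s+\mathbb E|\langle(I-\Pi_{2^J})w,x\rangle|\le C\Lambda\eta.$$

Consequently,

$$|F(z(w))-L(w)|\le C\Lambda^2\eta\qquad\text{for all }w\in\mathcal W.\tag{14}$$

*Sampling.* The value $\hat F_j(z)$ depends only on $(z_0,\dots,z_j)$, and the number of these prefixes is at most $\exp(2^{j+1}\Lambda)$. By (13), Fact A.3 and $n\ge s$,

$$\mathbb E\max_z|\hat F_j(z)-F_j(z)|\le C\Big(\sqrt{\frac{\theta\Lambda}n}+\frac{b_j2^j\Lambda}n\Big)\le C\sqrt\Lambda\,\eta.$$

Summing over $j$ gives

$$\mathbb E\max_z|\hat F(z)-F(z)|\le C\Lambda^{3/2}\eta.\tag{15}$$

*Selection.* Let $V_j$ be the minimum of $\hat F$ over sequences with prefix $(\hat z_0,\dots,\hat z_j)$, and put $V_{-1}=\min_{\mathcal Z}\hat F$. The terms $\hat F_l$ with $l<j$ are fixed before selection $j$, so

$$V_j-V_{j-1}=\psi_j(\hat z_j)-\min_v\psi_j(v).$$

By Fact A.2, this difference has expectation at most $8(J+1)b_j2^j\Lambda/(n\epsilon)\le16\Lambda\eta$. Since $V_J=\hat F(\hat z)$, telescoping gives

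$$\mathbb E\big[\hat F(\hat z)-\min_{\mathcal Z}\hat F\big]\le32\Lambda^2\eta.\tag{16}$$

Apply (14) and (15) to both $\hat w$ and a minimizer of $L$, and add (16). The expected excess risk is at most $C\Lambda^2\eta$, as claimed. ∎

### C.4 Proof of Theorem 8

Put $\Delta=\lceil10n\epsilon/\theta\rceil$, $s=\theta\Delta$ and $t=K\theta$. Then $t\le\Delta$ and $10n\epsilon\le s\le11n\epsilon$. Divide $s$ groups into $\theta$ cliques of size $\Delta$, and take one table for each pair within a clique. This graph is perfect, so $\vartheta(\Gamma)=\theta$. We use one feature from each group.

Under $\mathcal D_\sigma$, the label $y$ is a uniform sign, and $x$ is generated in one of two equally likely ways.

- **Signal.** Choose $K$ features uniformly from each clique, and set $x_i=y\sigma_i/\sqrt t$ on them.
- **Noise.** Choose a uniform clique and $t$ uniform features in it. Give these features independent uniform values in $\{\pm1/\sqrt t\}$.

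All other features are zero. Thus $\|x\|=1$ and

$$\mathbb E[yx]=\frac12\sqrt{\frac K\Delta}\,\frac\sigma{\sqrt s}.$$

Consider one row of one table. Its pattern of nonzero entries is independent of $\sigma$, and a lone nonzero entry has a uniform sign. The probabilities that both entries are nonzero through signal and through noise are, respectively,

$$\pi_1=\frac{K(K-1)}{2\Delta(\Delta-1)},\qquad\pi_0=\frac{t(t-1)}{2\theta\Delta(\Delta-1)}\ge\theta\pi_1.$$

Compare the row with the law obtained by making all its signs independent and uniform, which does not depend on $\sigma$. Each of the four outcomes with two nonzero entries has reference probability $(\pi_0+\pi_1)/4$, and its true probability differs by $\pi_1/4$. Hence

$$\mathrm{KL}\le\chi^2=\frac{\pi_1^2}{\pi_0+\pi_1}\le\frac{\pi_1}\theta.$$

There are $m\theta\Delta(\Delta-1)/2$ independent rows. Lemma B.1 therefore applies with $\kappa=mK^2/4\le n\epsilon/4$, and gives $\mathbb E\langle\hat w,\sigma\rangle\le\sqrt s/2$. The expected excess risk is at least $\frac14\sqrt{K/\Delta}=\Omega\big(\sqrt{K\theta/(n\epsilon)}\big)$. ∎

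### C.5 Proof of Theorem 9

Run Algorithm 1 with $\theta=\vartheta_s$. Apply the algorithm of Fact A.5 on the convex set $\Pi_s\mathcal W$, obtaining $\tilde w$. Return a fixed representative $\hat w\in\mathcal W$ with $\Pi_s\hat w=\tilde w$. Privacy follows by post-processing.

By Theorem 6, with probability at least $1-1/s$, every $w\in\mathcal W$ satisfies

$$|L(w)-L(\Pi_sw)|\le\mathbb E|\langle(I-\Pi_s)w,x\rangle|\le C\sqrt{\vartheta_s/s}.$$

Combining this with Fact A.5 gives the stated bound plus $O(1/\sqrt n)$. The AM–GM inequality shows that this last term is dominated by the other two.

For the final assertion, use $\vartheta_s\le\vartheta(\Gamma)$ and take $s=\big\lceil n\epsilon\sqrt{\vartheta(\Gamma)/\log(1/\delta)}\big\rceil$. If this integer equals $1$, the claimed bound is trivial. ∎

### C.6 Proofs of Corollaries 10–12

**Corollary 10.** Fact A.6(1) gives $\vartheta(\Gamma)=\alpha$, so $\vartheta_s=\min\{s,\alpha\}$ for integer $s$. The pure rate follows from Theorems 1 and 7. For the approximate rate, use Theorem 9, and Theorem 3 with $s=\min\{\alpha,\lfloor(n\epsilon)^2\rfloor\}$. ∎

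**Corollary 11.** Fact A.6(3), applied to induced subgraphs, gives $\vartheta_s\le Cs^{1-2/(\alpha+1)}$. Theorem 7 then yields the upper bound. For $\alpha=2$, take the graph in Fact A.6(4) on $\lfloor n\epsilon\rfloor$ vertices, use its vertices and edges as tables, and apply Theorem 1.

The upper bound shows that bounded independence numbers suffice for uniform learning. If they are unbounded, then for every $n$ some schema in the family has $\vartheta_s=s$ at $s=\lfloor(n\epsilon)^2\rfloor$. For that schema, Theorem 3 gives a constant lower bound. ∎

**Corollary 12.** Let $W$ have zero diagonal, entries $-1$ on edges, and entries $+1$ on non-edges. For a fixed set $U$ of size $u$, the submatrix $W_U$ has independent uniform signs above the diagonal. By [Ver18, Corollary 4.4.8], $\|W_U\|\le C(\sqrt u+t)$ except with probability $4e^{-t^2}$.

Take $t^2=2u\log k$ and a union bound over all $U$. With probability $1-O(1/k)$, every $U$ satisfies $\|W_U\|\le C\sqrt{|U|\log k}$. Applying Fact A.6(2) to $I+W_U$ and $I-W_U$ bounds the Lovász numbers of both $\Gamma[U]$ and its complement by $C\sqrt{|U|\log k}$. The product inequality in Fact A.6(1) then gives

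$$C^{-1}\sqrt{s/\log k}\le\vartheta_s\le C\sqrt{s\log k}\qquad\text{for }1\le s\le k.$$

Theorems 1 and 7 complete the proof. ∎
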